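# Every Sub-Gaussian Distribution Is Equivalent to a Finite Gaussian Mixture for Two-Layer Neural Networks after Finitely Many Gradient Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact analyses of feature learning often model the data as a Gaussian mixture and support this choice by experiments. We prove that the choice loses no generality. For every law of labelled inputs with sub-Gaussian one-dimensional marginals and every $\varepsilon>0$, there is a Gaussian mixture on which a two-layer network has the same training and generalization errors up to $\varepsilon$. The number of components does not depend on the dimension, the sample size or the width. We assume no independence of coordinates, no concentration of measure, no central limit theorem and no model for the labels. A single mixture serves all smooth activations and losses and all learning rates up to the maximal scale. It covers a bounded number of gradient steps on fresh or reused data, followed by ridge regression, and a network trained on it can be tested on the true data. If the covariance spectrum decays like any power, spherical components suffice. The theorem fails under second-moment assumptions alone, and it fails for a vanishing ridge.

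## 1 Introduction

A theory of feature learning is useful to the extent that its data model captures what a network can detect in real data. For two-layer networks after a large gradient step, precise results were first obtained for isotropic Gaussian inputs (Ba et al., 2022; Cui et al., 2024; Dandi et al., 2024). Demir & Doğan (2025) moved to Gaussian mixtures with spiked covariances. They identified the product of learning rate and data spread as the governing scale, and found that their predictions also fit images from a generative network.

This raises the question of when data can be replaced by a Gaussian mixture. Approximation of densities gives no answer, because it needs a number of components that grows with the dimension (see the discussion in Gerace et al., 2022). Existing universality theorems fix the components in advance, usually one per class. They then assume concentration of measure or a central limit theorem within each component. That replacement can fail even for linear classifiers (Mai & Liao, 2025).

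We show that the replacement is always possible once the components are chosen appropriately. We cut the data space into boundedly many cells and replace the data in each cell by a Gaussian with the same mean and covariance.

Our contributions are the following:

- We prove that every sub-Gaussian law is equivalent, for gradient training of two-layer networks, to a Gaussian mixture with a dimension-free number of components. This holds at every data spread and in the proportional regime. The same mixture works for ridge-regularized convex linear models.
- We prove that spherical components suffice under power-law spectral decay. This includes spiked covariances with polynomially large spikes.
- We give counterexamples for second-moment assumptions and for a vanishing ridge.

**Notations.** We write $|u|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. The entrywise product is $\odot$.

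## 2 Setting

The network is
$$\hat y(x)=\tfrac1k\,a^T\sigma(Fx),\qquad a\in\mathbb R^k,\quad F=[f_1,\dots,f_k]^T\in\mathbb R^{k\times n}.$$
It is the model of Demir & Doğan (2025), whose second layer is $w=a/\sqrt k$.

**Data model.** Samples $(x,y)$ come from a law $P$ on $\mathbb R^n\times\mathbb R$. Given a finite measurable partition of this space, let $c$ be the cell containing $(x,y)$ and $\rho_c$ its probability. Null cells are discarded. The *mixture of the partition* is
$$Q=\sum_c\rho_c\,\mathcal N(\mu_c,\Sigma_c)\otimes\delta_{y_c},\qquad \mu_c=\mathbb E[x\mid c],\quad \Sigma_c=\mathrm{Cov}(x\mid c),\quad y_c=\mathbb E[y\mid c].$$
The *spherical mixture* $Q^\circ$ replaces $\Sigma_c$ by $\tau_cI_n$, where $\tau_c=\mathrm{Tr}(\Sigma_c)/n$.

**Training procedure.** We draw $T+1$ independent batches of size $m$ and fix a schedule $\pi(0),\dots,\pi(T)$ of batches. Repetitions are allowed.

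i) *Gradient descent.* For $0\le t<T$, let $L_t$ be the average of $\ell(\hat y(x_i),y_i)$ over batch $\pi(t)$. Update $(F,a)\leftarrow(F-\eta_t\nabla_FL_t,\ a-\eta_t'\nabla_aL_t)$.

ii) *Ridge regression (optional).* Replace $a$ by the minimizer $\hat a$ of $\frac1{2m}\sum_i(y_i-\hat y(x_i))^2+\frac{\lambda}{2k}|a|^2$ on batch $\pi(T)$.

We also count the linear model $\hat y(x)=\hat\theta^Tx$ as a procedure. Here $\ell$ is convex in its first argument, and $\hat\theta$ minimizes $\frac1m\sum_i\ell(\theta^Tx_i,y_i)+\frac{\lambda\|\Sigma\|}2|\theta|^2$ on batch $\pi(T)$. The matrix $\Sigma$ is introduced in (A.1).

**Performance metrics.** Fix an evaluation loss $\bar\ell$. After training on a law $P'$, the training error $\mathcal T(P')$ is the average of $\bar\ell(\hat y(x_i),y_i)$ over batch $\pi(T)$. The generalization error on a law $P''$ is
$$\mathcal G(P',P'')=\mathbb E_{(x,y)\sim P''}\,\bar\ell(\hat y(x),y).$$
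Both are random through the batches and the initialization.

## 3 Related Work

**Feature learning —** Besides the works above, Sonthalia et al. (2025) and arXiv:2612.15423 study one step on spiked Gaussian inputs, and Moniri & Hassani (2026) study two steps. These papers compute what happens within a given data model. We study which data a model can represent.

**Gaussian mixtures —** Seddik et al. (2020) show that Gram matrices of mixtures of concentrated vectors have the spectral behavior of Gaussian mixtures. Building on Hu & Lu (2022) and Montanari & Saeed (2022), Dandi et al. (2023) prove mixture universality for generalized linear models. They assume a one-dimensional central limit theorem within each component, and theirs is the closest earlier theorem. Mai & Liao (2025) exhibit failures of this universality. Yaakoubi et al. (2026) describe the failure for convex problems, under concentration and further assumptions.

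**Universality of iterative methods —** Limits and universality of gradient methods are known for designs with independent entries (Celentano et al., 2021; Han, 2024; Dandi et al., 2026). We use the graph polynomials of Male (2020), and polynomial approximation as in Bayati et al. (2015) and Wang et al. (2024). Gorini et al. (2026) analyze polynomial iterations on matrices for which only cactus graphs survive, and our generators in Appendix D.5 parallel their treelike decomposition. Lemma 1 proves such a cactus property for all sub-Gaussian Gram matrices, adapting the operator-product bound of Mingo & Speicher (2012). The idea of a bounded partition that preserves graph statistics comes from graph regularity (Frieze & Kannan, 1999).

## 4 Assumptions

Fix a constant $B\ge2$.

**(A.1)** There is a nonzero matrix $\Sigma\succeq0$ such that $\|u^Tx\|_q\le B\sqrt{q\,u^T\Sigma u}$ and $\|y\|_q\le B\sqrt q$ for all $u\in\mathbb R^n$ and $q\ge2$.

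**(A.2)** The effective dimension $d=\mathrm{Tr}(\Sigma)/\|\Sigma\|$ satisfies $d\le Bm$.

**(A.3)** At initialization, $f_j\sim\mathcal N(0,I_n/\mathrm{Tr}\,\Sigma)$ and $a_j\sim\mathcal N(0,1)$, independently of each other and of the data.

**(A.4)** $T\le B$, $\ 0\le\eta_t\|\Sigma\|\le Bk$, $\ 0\le\eta_t'\le Bk$, and $1/B\le\lambda\le B$.

**(A.5)** The functions $\sigma,\ell,\bar\ell$ are $C^2$, and $|\sigma(0)|,|\sigma'|,|\sigma''|\le B$. For both losses, the value and gradient at the origin and the Hessian everywhere are bounded by $B$.

**Discussion of Assumptions.** Assumption (A.1) only bounds one-dimensional tails, and $\Sigma$ need not equal the covariance. It covers finite Gaussian mixtures, Lipschitz images of Gaussian vectors, the uniform law on $\{\pm1\}^n$, and arbitrary mixtures of laws that satisfy it with common $B$ and $\Sigma$. Any bounded labelling is allowed.

Assumption (A.2) holds whenever $n\le Bm$. The procedure of Demir & Doğan (2025) is the case $T=1$, $\eta'_0=0$, with squared loss and a fresh second batch. For $k\asymp n$ and constant $\lambda>0$, (A.4) covers their whole range $\eta\|\Sigma\|\asymp n^\beta$, $\beta\in[0,1]$.

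## 5 Main Results

Rescaling $x$ by $\|\Sigma\|^{-1/2}$, $F$ by $\|\Sigma\|^{1/2}$ and $\eta_t$ by $\|\Sigma\|$ changes no prediction. We therefore assume $\|\Sigma\|=1$, so $d=\mathrm{Tr}\,\Sigma\ge1$. The eigenvalues of $\Sigma$ are $1=s_1\ge s_2\ge\cdots$.

We first identify the statistics of $P$ that training can detect, and then match them. A *diagram* $H$ is a finite connected multigraph, with loops allowed and an integer exponent $p_v\ge0$ at each vertex. Let it have $\mathsf v$ vertices and $\mathsf e$ edges. An *assignment* $\alpha$ gives each vertex one of the laws $P,Q$. With independent samples drawn accordingly, set
$$\mathrm{val}^\alpha(H)=d^{\,\mathsf v-1-\mathsf e}\ \mathbb E\Big[\prod_{\text{edges }uv}x_u^Tx_v\ \prod_vy_v^{p_v}\Big].$$
We omit $\alpha$ when all vertices have law $P$. A diagram is a *cactus* if no edge lies on two different cycles.

**Lemma 1 (Only cacti survive).** *For every diagram $H$ there are $C,\gamma>0$, depending only on $H$ and $B$, such that under (A.1), $|\mathrm{val}^\alpha(H)|\le C$ for every partition and assignment. If $H$ is not a cactus, then $|\mathrm{val}^\alpha(H)|\le Cd^{-\gamma}$.*

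*Proof.* Appendix B. ∎

A cactus sees a sample only through its label and a few linear and quadratic forms. Examples are $x^T\mathbb E[y'x']$ and $x^T\mathbb E[y'x'x'^T]x/d$, where $(x',y')$ is an independent sample. Partitioning by the values of these forms gives the next lemma.

**Lemma 2 (Regularity lemma).** *For all $L$ and $\varepsilon>0$ there is $\mathcal C_0=\mathcal C_0(B,L,\varepsilon)$ with the following property. If (A.1) holds and $d\ge\mathcal C_0$, then some partition with at most $\mathcal C_0$ cells satisfies $|\mathrm{val}^\alpha(H)-\mathrm{val}(H)|\le\varepsilon$ for every assignment and every diagram with at most $L$ edges and exponents at most $L$.*

*Proof.* Appendix C. ∎

The main theorem passes from these polynomial statistics to trained networks. It also removes the requirement that $d$ be large.

**Theorem 3 (Equivalent Gaussian mixture).** *For all $B\ge2$ and $\varepsilon>0$ there is $\mathcal C=\mathcal C(B,\varepsilon)$ such that the following holds in every dimension $n$. Every law $P$ satisfying (A.1) has a partition with at most $\mathcal C$ cells, with mixture $Q$, such that for every procedure satisfying (A.2)–(A.5) with $m,k\ge\mathcal C$ there are deterministic numbers $\mathcal T_*,\mathcal G_*$ for which:*

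*(i) each of $\mathcal T(P)$ and $\mathcal T(Q)$ is within $\varepsilon$ of $\mathcal T_*$ with probability at least $1-\varepsilon$;*

*(ii) each of $\mathcal G(P,P)$, $\mathcal G(Q,Q)$, $\mathcal G(Q,P)$ and $\mathcal G(P,Q)$ is within $\varepsilon$ of $\mathcal G_*$ with probability at least $1-\varepsilon$.*

*Proof.* Appendix D. ∎

The mixture is chosen before the activation, the losses, the learning rates, the schedule, the sample size and the width. The statement about $\mathcal G(Q,P)$ says that training on synthetic samples from $Q$ gives the same error on the true data as training on equally many true samples.

When the spectrum decays, the components need no covariance structure at all.

**Theorem 4 (Spherical components).** *Theorem 3 holds with $Q^\circ$ in place of $Q$ if we also require $s_l\le Bl^{-1/B}$ for all $l$, and $\mathcal C\le n\le Bm$.*

*Proof.* Appendix D. ∎

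The decay condition holds for every power law. It also holds for identity-plus-finite-rank covariances whose largest spike is a positive power of $n$. For such data, the weights, means, traces and labels of the components carry all the information that training uses. Demir & Doğan (2025) take the means to be zero and the traces equal for simplicity. Freeing these two parameters gives a model that represents all sub-Gaussian data with such a spectrum.

Finally, we record two limits of the equivalence.

**Proposition 5.** *Theorem 3 becomes false under either of these changes, even when $n=m=k$:*

*(i) (A.1) is required only for $q=2$;*

*(ii) the ridge $\lambda=1/m$ is allowed.*

*Proof.* Appendix E. ∎

## 6 Discussion

**Choice of components —** A class label does not fix the linear and quadratic forms that training detects. This is why one Gaussian per class can fail. Theorem 3 shows that every such failure, in our setting, is repaired by boundedly many cells.

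**Equivalence does not require closeness —** The mixture need not resemble $P$. Appendix E exhibits labellings of the cube that disagree on a quarter of the inputs and have the same mixture.

**Limitations —** Our proof uses compactness and gives no explicit value of $\mathcal C$. The number of steps is bounded, and (A.5) includes tanh, sigmoid and softplus but excludes ReLU. Polynomial equivalences that appear only at a vanishing ridge are outside the theorem, and Proposition 5(ii) shows that they need further assumptions.

## 7 Conclusion

For two-layer networks trained for boundedly many steps, every sub-Gaussian law is equivalent to a Gaussian mixture whose size is independent of the dimension. A theory of such training on general finite Gaussian mixtures therefore determines, to any accuracy, the errors on all sub-Gaussian data. The optimal number of components and the extension to deep networks remain open.

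## Appendix A. Moment Estimates

We use coordinates in an eigenbasis of $\Sigma$. Constants $C$ may depend on $B$ and on any diagram, moment order or function that is held fixed. They never depend on $n,m,k,d,P$ or the partition. By Hölder's inequality, a quantity that is small in $L^1$ and bounded in every $L^q$ is small in every $L^q$. We refer to this as *interpolation*.

Couple $(x,y)\sim P$ and $(\tilde x,\tilde y)\sim Q$ through a common cell $c$, and put $M_c=\mathbb E[xx^T\mid c]=\mathbb E[\tilde x\tilde x^T\mid c]$. A Gaussian variable, centered or not, has $L^q$ norm at most $\sqrt q$ times its $L^2$ norm. With Jensen's inequality this gives
$$\|u^T\tilde x\|_q\le Bq\sqrt{u^T\Sigma u},\qquad \|\tilde y\|_q\le\|y\|_q .$$
Hence, for independent $x,x'$ with either law and any tensor $A$ of order $r\ge1$,
$$\big\||x|\big\|_q\le C\sqrt d,\qquad \|x^Tx'\|_q\le C\sqrt d,\qquad \|\langle A,x^{\otimes r}\rangle\|_q\le Cd^{(r-1)/2}\|A\|_F.\tag{1}$$
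The first bound is the triangle inequality for $\sum_lx_l^2$. The second follows by conditioning on $x'$. For the third, let $A_I\in\mathbb R^n$ be the fibers of $A$. Then $\langle A,x^{\otimes r}\rangle^2\le|x|^{2r-2}\sum_I(A_I^Tx)^2$, and the sum has $L^q$ norm at most $C\|A\|_F^2$.

**Quadratic forms.** For symmetric $A$,
$$\mathrm{Var}(\tilde x^TA\tilde x\mid c)=2\,\mathrm{Tr}[(A\Sigma_c)^2]+4\mu_c^TA\Sigma_cA\mu_c\le2\,\mathrm{Tr}[(AM_c)^2].$$
Cauchy–Schwarz gives $M_c\preceq C\rho_c^{-1/2}\Sigma$. So for a partition with $\mathcal C$ cells,
$$\mathbb E\,\mathrm{Var}(\tilde x^TA\tilde x\mid c)\le C\,\mathcal C\,\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2.\tag{2}$$

**Grids.** Let $\zeta_1,\dots,\zeta_r$ be functions of $(x,y)$ with bounded fourth moments, and let $1/\delta$ be an integer. Their *$\delta$-grid* has one cell for each cube of side $\delta$ in a tiling of $[-1/\delta,1/\delta)^r$, and one cell for the remainder. The remainder has probability at most $C\delta^4$. Therefore
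$$\|\zeta_l-\mathbb E[\zeta_l\mid c]\|_2\le C\delta,\tag{3}$$
and the number of cells depends only on $r$ and $\delta$.

## Appendix B. Proof of Lemma 1

Choose a root $o$ of $H$. Define $\Psi_H(x,y)$ like $\mathrm{val}^\alpha(H)$, but conditionally on $(x_o,y_o)=(x,y)$.

The *blocks* of $H$ are its loops, its bridges, and its maximal 2-connected loopless subgraphs, where parallel edges count as 2-connected. A diagram is a cactus exactly when all its blocks are loops, bridges or cycles.

For a block $D\ni o$ and a vertex $v\ne o$ of $D$, let $H_v$ be the part of $H$ hanging from $D$ at $v$, rooted at $v$. Put $\phi_v=\Psi_{H_v}(x_v,y_v)$. The exponent $\mathsf v-1-\mathsf e$ is additive over blocks, so
$$\Psi_H=y^{p_o}\prod_{D\ni o}\psi_D(x),\qquad \psi_D(x)=d^{\,\mathsf v_D-1-\mathsf e_D}\,\mathbb E\Big[\prod_{uv\in D}x_u^Tx_v\prod_{v\in D\setminus o}\phi_v\ \Big|\ x_o=x\Big].\tag{4}$$
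For a loop, a bridge $ov$ and a cycle $o,v_1,\dots,v_r$, the function $\psi_D$ is respectively
$$|x|^2/d,\qquad x^T\mathbb E[\phi_vx_v],\qquad x^TA_{v_1}\cdots A_{v_r}x/d\quad\text{with }A_v=\mathbb E[\phi_vx_vx_v^T].\tag{5}$$
Both $|\mathbb E[\phi_vx_v]|$ and $\|A_v\|$ are at most $C\|\phi_v\|_2$.

Let $\Lambda=\prod_{v\in D\setminus o}\|\phi_v\|_2$, and let $r_v$ be the degree of $v$ in $D$. For 2-connected $D$ we claim that
$$|\psi_D(x)|\le C\Lambda\,(|x|^2/d)^{r_o/2},\qquad\text{and}\qquad \|\psi_D\|_1\le C\Lambda d^{-1/4}\ \text{ if $D$ is not a cycle.}\tag{6}$$

The expectation in (4) contracts the tensors $S_v=\mathbb E[\phi_vx_v^{\otimes r_v}]$ along the edges of $D$. Split the indices of $S_v$ into nonempty sets of inputs and outputs. By (1) and Hölder's inequality, the resulting linear map has norm at most $C\|\phi_v\|_2\,d^{r_v/2-1}$. Using an independent copy, we also have
$$\|S_v\|_F^2=\mathbb E[\phi_v\phi_v'(x_v^Tx_v')^{r_v}]\le C\|\phi_v\|_2^2\,d^{r_v/2}.$$

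We use the $st$-ordering theorem (Lempel et al., 1967). For any edge $st$ of a 2-connected graph, the vertices can be ordered with $s$ first and $t$ last so that every other vertex has an earlier and a later neighbor.

*First claim.* Take $s=o$. Orient all edges forward, except for one edge oriented from $t$ to $o$. Every $v\ne o$ now has an input and an output. Start from $x^{\otimes(r_o-1)}$, apply the maps $S_v\otimes\mathrm{Id}$ in order, and pair the remaining vector with $x$. The result is at most
$$C\Lambda|x|^{r_o}d^{\sum_{v\ne o}(r_v/2-1)}=C\Lambda|x|^{r_o}d^{\,\mathsf e_D-\mathsf v_D+1-r_o/2}.$$

*Second claim.* Put $\phi_o=\mathrm{sign}\,\psi_D(x_o)$ and integrate over the root too. Since $D$ is not a cycle, we can choose $s$ with $r_s\ge3$. Orient all edges forward, and use Frobenius norms at $s,t$ and operator norms elsewhere. We have $r_s/4\le(r_s-1)/2-1/4$ and $r_t/4\le(r_t-1)/2$. The total power of $d$ is therefore at most $\mathsf e_D-\mathsf v_D+1-1/4$. This proves (6).

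Induction on the number of edges, using (1) and (4)–(6), gives $\|\Psi_H\|_q\le C$ for each $q$. If $H$ is not a cactus, then either a root block falls under the second claim or some $H_v$ is not a cactus. Induction and interpolation then give $\|\Psi_H\|_2\le Cd^{-\gamma}$. Finally, $\mathrm{val}^\alpha(H)=\mathbb E\Psi_H$. ∎

## Appendix C. Proof of Lemma 2

By Lemma 1 it suffices to treat cacti. The rooted cacti of the stated size form a finite family, closed under $H\mapsto H_v$. Write $\Psi_H,\psi_D$ for the functions computed under $P$, and $\Psi_H^\alpha,\psi_D^\alpha$ for those computed under $\alpha$.

List the statistics $\zeta$ consisting of $y$ and all the $\psi_D$ in this family. By (5), each $\psi_D$ has the form $b^Tx$ or $x^TAx/d$ with $|b|,\|A\|\le C$. Take their $\delta$-grid, with $\mathcal C$ cells, and put $\delta'=\delta+\sqrt{\mathcal C/d}$. Write $\approx$ when the $L^2$ difference tends to zero with $\delta'$, uniformly in $P$.

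The variables $\zeta(\tilde x,\tilde y)$ and $\zeta(x,y)$ have the same conditional mean given $c$. The conditional variance of $\tilde y$ is zero, and that of $b^T\tilde x$ equals that of $b^Tx$. For quadratic forms, (2) bounds the mean conditional variance by $C\mathcal C/d$. With (3) we obtain
$$\zeta(\tilde x,\tilde y)\approx\mathbb E[\zeta(x,y)\mid c]\approx\zeta(x,y).\tag{7}$$
Each $\Psi_H$ is a product of the $\zeta$'s. By interpolation, $\Psi_H(x,y)\approx\bar\Psi_H(c):=\mathbb E[\Psi_H(x,y)\mid c]$.

Let $(x^\alpha,y^\alpha)$ denote $(x,y)$ or $(\tilde x,\tilde y)$, according to the law of the vertex under consideration. We prove by induction on the number of edges that
$$\Psi_H^\alpha(x^\alpha,y^\alpha)\approx\Psi_H(x,y).$$
The case with no edges follows from (7). Suppose the claim holds for each $H_v$. Then $\phi_v^\alpha$ and $\phi_v$ are both $\approx\bar\Psi_{H_v}(c)$. Since conditional second moments agree,
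$$\mathbb E[\bar\Psi_{H_v}(c)\,x^\alpha(x^\alpha)^T]=\mathbb E[\bar\Psi_{H_v}(c)\,xx^T].$$
The bound $\|\mathbb E[\phi\,x^\alpha(x^\alpha)^T]\|\le C\|\phi\|_2$ holds for any random variable $\phi$. Hence $\|A_v^\alpha-A_v\|\to0$ with $\delta'$. The same argument with first moments applies to the vectors in (5). Thus $\psi_D^\alpha(x^\alpha)\approx\psi_D(x^\alpha)\approx\psi_D(x)$, where the last step is (7). Multiplying in (4) completes the induction.

Now take expectations. Choose $\delta$ small, which fixes $\mathcal C$, and then choose the lower bound on $d$. ∎

## Appendix D. Proof of Theorems 3 and 4

### D.1 Reduction to a sequence

Suppose one of the theorems fails for some $B$ and $\varepsilon$. Then for every $\nu$ there is a law $P=P_\nu$ such that each partition with at most $\nu$ cells fails for some procedure with $m,k\ge\nu$. For Theorem 4 we also have $n\ge\nu$. All limits below are as $\nu\to\infty$. Along a subsequence, one of three cases holds:

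- **Case I:** Theorem 3, with $d\to\infty$.
- **Case IIa:** Theorem 3, with $d$ bounded.
- **Case IIb:** Theorem 4. Here $d\le2Bn^{1-1/B}$.

Case II means IIa or IIb. In Case II, $d/m\to0$ and $\sup_\nu s_R\to0$ as $R\to\infty$; in IIa this uses $s_R\le d/R$.

In IIb, $Q$ stands for $Q^\circ$, so $\tilde x=\mu_c+\sqrt{\tau_c}\,z$ with $z$ standard Gaussian. Jensen's inequality gives $\|\tau_c\|_q\le Cd/n$. Hence $\|u^T\tilde x\|_q\le C\sqrt{u^T\Sigma^+u}$, where $\Sigma^+=\Sigma+(d/n)I$.

**Partitions in Case I.** Pass to a subsequence on which every $\mathrm{val}(H)$ converges. Apply Lemma 2 with accuracy $1/L$ and with $L\to\infty$ slowly. This gives partitions with at most $\nu$ cells such that
$$\mathrm{val}^\alpha(H)\ \text{ converges to a limit independent of }\alpha,\text{ for every }H.\tag{8}$$

**Partitions in Case II.** Let $\omega^r=(y,|x|^2/d,x_1,\dots,x_r)$, padding $x$ with zeros if necessary. Pass to a subsequence on which $d^{-1/2}$, each $s_l$, and the law of each $\omega^r$ converge. We claim that there are partitions with at most $\nu$ cells such that
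$$\big\|\,|\omega^r(\tilde x,\tilde y)-\omega^r(x,y)|\,\big\|_2\to0\quad\text{for every }r.\tag{9}$$

Take the $\delta$-grid of $\omega^r$. The two vectors have equal conditional means. By (3), it remains to bound the conditional variances under $Q$.

In IIb, $\mathbb E\,\mathrm{Var}(\tilde x_l\mid c)\le Cd/n$. Also,
$$\mathbb E\,\mathrm{Var}(|\tilde x|^2/d\mid c)=d^{-2}\,\mathbb E[2n\tau_c^2+4\tau_c|\mu_c|^2]\le C/n.$$

In IIa, $\|\tilde x_l-\mu_{c,l}\|_2\le C\delta$ for $l\le r$. Split $|\tilde x|^2$ over the ranges $l\le r$, $r<l\le R$ and $l>R$. The $L^2$ deviations of the three parts from their conditional means are bounded as follows.

- The first tends to zero with $\delta$, uniformly in $\nu$, by interpolation.
- The second is at most $C\sum_{r<l\le R}s_l$, with $C$ depending only on $B$.
- The third is at most $Cd\sqrt{\mathcal C/R}$ by (2), where $\mathcal C$ is the number of grid cells.

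The limits of the $s_l$ are summable. So the total vanishes when we let $\nu\to\infty$, $R\to\infty$, $\delta\to0$ and $r\to\infty$, in this order. In both subcases, a diagonal choice of $(r,\delta)$ proves (9).

**Procedures.** For these partitions, choose failing procedures. Pass to a subsequence on which the type of procedure, $T$ and $\pi$ are constant, and $d/m$, $\eta_t/k$, $\eta_t'/k$ and $\lambda$ converge. By Arzelà–Ascoli, we may also assume that $\sigma,\sigma',\partial_1\ell,\bar\ell$ converge locally uniformly.

Add an independent test batch. There are now $J=T+2$ batches and $N=Jm$ samples. A *world* is one of the four choices of training law and test law from $\{P,Q\}$. We will show that the errors converge in probability to constants that are the same in all worlds. This contradicts the choice of procedures.

### D.2 The Gram matrix

Let $X\in\mathbb R^{N\times n}$ contain all the inputs, and put $K=XX^T/m$. Write $K=K_{\le R}+K_{>R}$, where $K_{\le R}$ uses the first $R$ coordinates.

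**Lemma 6.** *In every world, $\|K\|$ is bounded in probability. In Case II, $\lim_{R\to\infty}\limsup_\nu\mathbb E\min(1,\|K_{>R}\|)=0$.*

*Proof.* It suffices to treat one batch, which we again call $X$.

*The law $P$.* For unit vectors $u,v$, the process $v^T(X-\mathbb EX)u$ has sub-Gaussian increments of size $C(|\Sigma^{1/2}(u-u')|+\|\Sigma\|^{1/2}|v-v'|)$. Talagrand's comparison inequality (Vershynin, 2018, Section 8.6) bounds its expected supremum by a constant times that of a Gaussian process with such increments. Adding the mean gives
$$\mathbb E\|X\|\le C\big(\sqrt{\mathrm{Tr}\,\Sigma}+\sqrt{m\|\Sigma\|}\big).\tag{10}$$
Applying (10) to all coordinates, and then to those beyond $R$, proves both claims for $P$.

*The law $Q$ in Cases I and IIa.* Work in the range of $\Sigma$, and put $z=\Sigma^{-1/2}x$ and $\tilde z=\Sigma^{-1/2}\tilde x$. Let $\Pi$ be an orthogonal projection of rank $r\ge1$. A $1/2$-net of size $5^r$ and (A.1) at order $q+r$ give $\||\Pi z|\|_q\le10B\sqrt{q+r}$. Jensen's inequality with $q=2+2\log(1/\rho_c)$ then yields
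$$\mathbb E[|\Pi z|^2\mid c]\le\rho_c^{-2/q}\big\||\Pi z|\big\|_q^2\le C_1\big(r+\log(1/\rho_c)\big),$$
where $C_1$ depends only on $B$.

Let $\Pi_c$ project onto the eigenspaces of $\mathbb E[zz^T\mid c]$ with eigenvalues above $2C_1$. For $\Pi=\Pi_c$, the left side is at least $2C_1r$. It is therefore at most $2C_1\log(1/\rho_c)$.

Split $\tilde x=x'+x''$ with $x''=\Sigma^{1/2}\Pi_c\tilde z$. Given $c$, the vector $x'$ is Gaussian with second moment at most $2C_1\Sigma$, so (10) applies to it. For the other part,
$$\mathbb E[x''x''^T]\preceq\mathbb E[xx^T]\preceq CI,\qquad \mathbb E|x''|^4\le C\sum_c\rho_c\log^2(1/\rho_c)\le C\nu\le Cm.$$
The empirical second moment of $x''$ thus differs from its mean by $O(1)$ in mean-square Frobenius norm. This proves the first claim. In IIa, the second follows from $\mathbb E\|K_{>R}\|_F^2\le C(\sum_{l>R}s_l^2+d^2/m)\le Cd^2(1/R+1/m)$.

*The law $Q$ in Case IIb.* The vector $\mu_c$ satisfies (A.1) by Jensen's inequality, so (10) handles it. Given the cells, Chevet's inequality (Vershynin, 2018, Section 8.7) bounds the expected norm of the Gaussian part by
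$$C\Big(\sum_i\tau_{c_i}\Big)^{1/2}+C\big(n\max_i\tau_{c_i}\big)^{1/2}.$$
The two radicands have means at most $Cmd/n$ and $Cm^{1/(2B)}d$. Both are $o(m)$. ∎

### D.3 A class of arrays closed under training

An *array* $U$ assigns a random $N\times k$ matrix to each $\nu$ and each world. Rows index samples and columns index neurons. We use the following notation:

- $\langle U\rangle$ is the mean of the entries, and $\|U\|_{\rm av}=\langle U^2\rangle^{1/2}$;
- $\mathsf A_sU$ replaces each entry by its average over samples, and $\mathsf A_nU$ by its average over neurons;
- $\mathrm{dist}(U,U')=\limsup_\nu\max_{\rm worlds}\mathbb E\min(1,\|U-U'\|_{\rm av})$.

The *initial arrays* are the batch indicators $e_1,\dots,e_J$ and the arrays with entries $y_i$, $a_j$ and $h_{ij}=f_j^Tx_i$, taken at initialization.

**Lemma 7.** *There is a linear space $\mathcal B$ of arrays whose closure $\mathcal V$ under $\mathrm{dist}$ contains the initial arrays, such that for all $b,b_1,\dots,b_p\in\mathcal B$:*

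*(a) $\mathbb E\langle b^4\rangle$ is bounded, and $\langle b\rangle$ converges in probability to a constant common to all worlds;*

*(b) $\psi(b_1,\dots,b_p)\in\mathcal V$ for every bounded Lipschitz $\psi$, applied entrywise;*

*(c) $Kb$, $\mathsf A_sb$ and $\mathsf A_nb$ belong to $\mathcal V$.*

We prove this in D.5 and D.6. First we derive four properties of $\mathcal V$ and finish the theorems.

**Linear operations.** The averages are contractions, and $K$ is continuous for $\mathrm{dist}$ by Lemma 6. So all three preserve $\mathcal V$.

**Entrywise maps.** Let $U\in\mathcal V^p$ and $b\in\mathcal B^p$. Entrywise,
$$|U|\mathbf 1_{|U|>2R}\le2|U-b|+2|b|\mathbf 1_{|b|>R}.$$
With (a), this shows that
$$\mathrm{dist}(|U|\mathbf 1_{|U|>R},\,0)\to0\qquad\text{as }R\to\infty.\tag{11}$$
Suppose $\psi_\nu$ are continuous, converge locally uniformly, and satisfy $|\psi_\nu(u)|\le C(1+|u|)$. Approximate the limit on a large ball by a bounded Lipschitz function with the same type of growth bound. Then (11) and (b) give $\psi_\nu(U)\in\mathcal V$. In particular, $\mathcal V$ is closed under multiplication by its uniformly bounded members.

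**Products.** Let $a,r,U\in\mathcal V$, where $a$ depends only on the neuron and $r$ only on the sample. Then
$$\|a\odot r\|_{\rm av}=\|a\|_{\rm av}\|r\|_{\rm av},\quad \|\mathsf A_n(a\odot U)\|_{\rm av}\le\|a\|_{\rm av}\|U\|_{\rm av},\quad \|\mathsf A_s(r\odot U)\|_{\rm av}\le\|r\|_{\rm av}\|U\|_{\rm av}.$$
Clip $a$ or $r$ at a large level and use (11). This shows that all three arrays lie in $\mathcal V$.

**Limits.** For $U\in\mathcal V$, the constants in (a) along an approximating sequence are Cauchy. So $\langle U\rangle$ converges in probability to a constant common to all worlds. By clipping and (11), so does $\langle U^2\rangle$.

### D.4 Conclusion of the proof

Let $h^t$ be the array of preactivations at step $t$. Gradient descent reads
$$\hat y^t=\mathsf A_n(a^t\odot\sigma(h^t)),\qquad r^t=e_{\pi(t)}\odot\partial_1\ell(\hat y^t,y),$$
$$h^{t+1}=h^t-\tfrac{\eta_t}{k}K\big(a^t\odot r^t\odot\sigma'(h^t)\big),\qquad a^{t+1}=a^t-\tfrac{\eta_t'}{k}J\,\mathsf A_s\big(r^t\odot\sigma(h^t)\big).$$
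By D.3, all these arrays lie in $\mathcal V$.

For ridge regression, put $\Phi=\sigma(h^T)$ and $e=e_{\pi(T)}$. Starting from zero, iterate
$$a\leftarrow a-\gamma\big[\lambda a+J\mathsf A_s\big(e\odot(\mathsf A_n(a\odot\Phi)-y)\odot\Phi\big)\big].$$
Each iterate lies in $\mathcal V$. This is gradient descent in the norm $\|\cdot\|_{\rm av}$, with Hessian between $\lambda$ and $\lambda+J\langle\Phi^2\rangle$. Moreover, $\|\hat a\|_{\rm av}^2\le J\langle y^2\rangle/\lambda$. For a small constant $\gamma$, the iterates therefore converge geometrically to $\hat a$, uniformly in large $\nu$, outside an event of arbitrarily small probability. Hence $\hat a\in\mathcal V$.

For the linear model, the gradient iterates from zero are $\theta=X^Tu/m$, where
$$u\leftarrow u-\gamma[\lambda u+e\odot\partial_1\ell(Ku,y)].$$
The Hessian lies between $\lambda$ and $\lambda+B\|K\|$. By strong convexity, $|\hat\theta|$ is at most $1/\lambda$ times the gradient norm at zero, which is bounded in probability. The same argument gives $X\hat\theta\in\mathcal V$.

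In every case the final predictions $\hat y$ lie in $\mathcal V$. Write $\bar\ell=(\sqrt{\bar\ell_+})^2-(\sqrt{\bar\ell_-})^2$, where both roots have linear growth. By D.3, the average loss on each batch converges in probability to a constant common to all worlds. This settles $\mathcal T$.

It remains to compare $\mathcal G$ with the average loss on the test batch. Condition on the training data and the initialization. The $L^4$ norm of $\hat y(x)$ at a test point is at most
$$C\|a\|_{\rm av}\Big(1+\tfrac1k\sum_jf_j^T\Sigma^+f_j\Big)^{1/2},$$
or at most $C|\hat\theta|$ for the linear model. This is bounded in probability. Indeed, $\mathbb Ef_j^T\Sigma^+f_j=2$ at initialization and $\|\Sigma^+\|\le2$. Each step adds $X^TU_{\cdot j}/m$ to $f_j$ for some $U\in\mathcal V$, and these vectors have mean squared length at most $J\|K\|\,\|U\|_{\rm av}^2$.

By the conditional Chebyshev inequality, the test average minus $\mathcal G$ tends to zero in probability. This gives the required contradiction. ∎

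### D.5 Proof of Lemma 7 in Case I

Decorate each vertex $v$ of a rooted diagram with a monomial $\chi_v$ in $y,h,e_1,\dots,e_J$, in place of the power of $y$. For a neuron $j$ and an injection $\iota$ of the vertices into $\{1,\dots,N\}$, put
$$W_\iota=d^{\,\mathsf v-1-\mathsf e}\prod_{uv}x_{\iota u}^Tx_{\iota v}\prod_v(\chi_v)_{\iota v,j},\qquad (Z_H)_{ij}=m^{1-\mathsf v}\sum_{\iota:\ \iota o=i}W_\iota .$$
Let $\mathcal B$ consist of the finite linear combinations of the arrays $a^p\odot Z_H$, $p\ge0$, with convergent deterministic coefficients. It contains the initial arrays.

**Algebra.** Sorting terms by which indices coincide gives
$$Z_H\odot Z_{H'}=\sum_{H''}(d/m)^\kappa Z_{H''},\qquad KZ_H=Z_{H^\uparrow}+\frac dm\sum_vZ_{H^v}.\tag{12}$$
Here $H''$ ranges over the ways to glue the two roots and identify $\kappa\ge0$ pairs of non-root vertices, one from each diagram. The diagram $H^\uparrow$ has a new root attached to $o$ by one edge. The diagram $H^v$ has an extra edge $ov$ and is rooted at $v$. So $\mathcal B$ is an algebra preserved by $K$.

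**Moments.** By Wick's formula, integrating out $f_j$ pairs the factors $h$. Each pair becomes $x_{\iota u}^Tx_{\iota v}/d$, which is a correctly normalized extra edge. Let $H^+$ range over the resulting diagrams. Then
$$\mathbb E[Z_H\mid\text{data}]=\sum_{H^+}Z_{H^+},\qquad \mathbb EW_\iota=\sum_{H^+}\mathrm{val}^\alpha(H^+).\tag{13}$$
In the second formula, $\alpha$ is determined by the batches that $\iota$ visits, and the expectation is zero if $\iota$ violates a batch indicator.

By (8), $\mathbb E\langle b\rangle$ converges to a limit common to all worlds for every $b\in\mathcal B$. Since $\mathcal B$ is an algebra, the same holds for all joint moments of the entries at a uniformly random position $(i,j)$.

**Averages.** Given the data, the columns of $b$ are independent and identically distributed. So $\mathsf A_nb$ is within $O(k^{-1/2})$ in $L^2$ of $\mathbb E[b\mid\text{data}]$, which belongs to $\mathcal B$ by (13).

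For $\mathsf A_sZ_H$, consider $\mathrm{Cov}(W_\iota,W_{\iota'})$. If the images are disjoint, only pairings that join the two copies contribute. Each contributes $d^{-1}$ times the value of a connected diagram, so the covariance is $O(1/d)$. If the images share $\kappa\ge1$ indices, the covariance is $O(d^{\kappa-1})$ by Lemma 1, and the fraction of such pairs is $O(m^{-\kappa})$.

Hence the entries of $\mathsf A_sZ_H$ have variance $O(1/d+1/m)$ and converge in $L^2$ to a constant. This proves (c). With the law of large numbers for the $a_j^p$, it also proves (a).

**Generators.** The generators are the initial arrays, the array $|x_i|^2/d$, and the arrays $Z_H$ for which the root has no loop, $\chi_o=1$, and $H-o$ is nonempty and connected.

Any diagram is obtained by gluing such pieces at the root. By (12), the product of the pieces equals $Z_H$ plus terms with fewer vertices. By induction, every member of $\mathcal B$ is a polynomial in generators with convergent coefficients.

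We claim that the entries of each generator $Z$ satisfy
$$\limsup_\nu\|Z_{ij}\|_q\le C_Z\,q\quad\text{for all even }q,\ \text{ with $C_Z$ independent of $q$.}\tag{14}$$
Limiting moments agree across worlds, so we may assume that all samples have law $P$. For the initial arrays and $|x_i|^2/d$, (14) follows from (A.1), (A.3) and $\||x|^2\|_q\le2B^2qd$. For the other generators, we distinguish the degree of the root.

*Degree at least three.* Since $H-o$ is connected, any two root edges lie on a common cycle. So neither $H$ nor any diagram containing it is a cactus. By (12), (13) and Lemma 1, $(Z_H)_{ij}\to0$ in $L^2$, and by interpolation in every $L^q$.

*Degree two.* Expand $\mathbb E\,\mathrm{Var}((Z_H)_{ij}\mid x_i)$ over pairs $\iota,\iota'$ and Wick pairings. Terms in which the copies meet only at the root and have no joining pair cancel against the squared conditional mean, up to $O(1/m)$.

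In every other term, the root has degree four and its removal leaves a connected graph. The diagram is then not a cactus. If $\kappa$ non-root indices are shared, the term is $o(d^\kappa)$, and the fraction of such pairs is $O(m^{-\kappa})$. So $(Z_H)_{ij}-\mathbb E[(Z_H)_{ij}\mid x_i]\to0$ in every $L^q$.

In each $H^+$, the root lies in a single 2-connected block and has degree two. By (6), $|\mathbb E[(Z_H)_{ij}\mid x_i]|\le C|x_i|^2/d$. This gives (14).

*Degree one.* Here $(Z_H)_{ij}=x_i^T\vartheta$, where $\vartheta=\frac1m\sum_{i'\ne i}x_{i'}Z'_{i'j}$. The array $Z'$ belongs to $H-o$, rooted at the neighbor of $o$, and is computed without sample $i$. Thus $\vartheta$ is independent of $x_i$, and
$$\|(Z_H)_{ij}\|_q\le B\sqrt q\,\big\||\vartheta|\big\|_q,\qquad |\vartheta|^2=\tfrac1m\sum_{i'\ne i}(Z'\odot K'Z')_{i'j},$$
where $K'$ also omits sample $i$. The preceding paragraphs apply unchanged to the reduced sample. So $|\vartheta|^2$ converges to a constant in $L^2$, and by interpolation in every $L^q$. This proves (14).

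**Nonlinear maps.** Let $z$ be a finite vector of generators, evaluated at a random position. By (14), its limiting moments determine a unique law, which has an exponential moment. Hence $z$ converges weakly to this law in every world, and polynomials are dense in its $L^2$ space.

Write $(b_1,\dots,b_p)=p_\nu(z)$ with polynomial maps $p_\nu\to p_\infty$. Given a bounded Lipschitz $\psi$, choose a polynomial $p'$ within $\delta$ of $\psi\circ p_\infty$ in that $L^2$ space. Weak convergence and bounded moments give
$$\limsup_\nu\mathbb E\|\psi(b_1,\dots,b_p)-p'(z)\|_{\rm av}^2\le\delta^2 .$$
Since $p'(z)\in\mathcal B$, this proves (b). ∎

### D.6 Proof of Lemma 7 in Case II

Write $f_j=g_j/\sqrt d$, padding $g_j$ with independent standard Gaussians if necessary. Put $\xi_j^r=(a_j,g_{j1},\dots,g_{jr})$, and let $e(i)$ be the vector of batch indicators of sample $i$. Let $\mathcal B$ consist of the arrays
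$$b_{ij}=\psi\big(e(i),\omega_i^r,h_{ij},\xi_j^r\big),$$
with $r$ fixed and $\psi$ bounded and Lipschitz. This is an algebra satisfying (b). By clipping, its closure contains the initial arrays.

For $R\ge r$ we can write
$$h_{ij}=d^{-1/2}\sum_{l\le R}g_{jl}x_{il}+\Big(\frac{|x_i|^2}d-\frac1d\sum_{l\le R}x_{il}^2\Big)^{1/2}G,\tag{15}$$
where $G$ is standard Gaussian and independent of $(x_i,y_i,\xi_j^R)$. The right side is continuous in $(\omega_i^R,\xi_j^R,G,d^{-1/2})$. By (9), $\mathbb E\langle b\rangle$ has a limit common to all worlds. Entries that share neither a row nor a column are independent, so $\mathrm{Var}\langle b\rangle=O(1/m+1/k)$. This proves (a). It remains to check the three operations in (c).

**Average over neurons.** The array $\mathsf A_nb$ is within $O(k^{-1/2})$ in $L^2$ of $\mathbb E[b_{ij}\mid x_i,y_i]$. By (15), this is a bounded continuous function of $(e(i),\omega_i^r,d^{-1/2})$. Since $\omega^r$ is tight and $d^{-1/2}$ converges, it lies in $\mathcal V$.

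**Average over samples.** The array $\mathsf A_sb$ is within $O(m^{-1/2})$ in $L^2$ of
$$\Gamma(a_j,g_j)=\mathbb E[(\mathsf A_sb)_{ij}\mid a_j,g_j].$$
For $u$ supported beyond coordinate $R$, we have $\mathbb E|u^Tx_i|\le C(s_{R+1}+o(1))^{1/2}|u|$. So $\Gamma$ is Lipschitz in those coordinates of $g_j$, with constant $C(s_{R+1}+o(1))^{1/2}$. The Gaussian Poincaré inequality bounds $\|\Gamma-\mathbb E[\Gamma\mid\xi_j^R]\|_2$ by this constant.

By (9) and (15), $\mathbb E[\Gamma\mid\xi_j^R]$ converges pointwise and boundedly to a function of $\xi_j^R$ that is common to all worlds. The law of $\xi_j^R$ is a fixed Gaussian, so this function is an $L^2$ limit of bounded Lipschitz functions. Letting $R\to\infty$ gives $\mathsf A_sb\in\mathcal V$.

**The Gram matrix.** We have
$$K_{\le R}\,b=J\sum_{l\le R}x_{\cdot l}\odot\mathsf A_s(x_{\cdot l}\odot b).$$
Clipping both factors $x_{\cdot l}$ changes this by an arbitrarily small amount in $\mathrm{dist}$. The clipped factors lie in $\mathcal B$, and multiplication by a member of $\mathcal B$ preserves $\mathcal V$. Thus $K_{\le R}b\in\mathcal V$, and Lemma 6 gives $Kb\in\mathcal V$. ∎

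## Appendix E. Proof of Proposition 5

Take $B=40$ and $\varepsilon=1/20$, and suppose that some $\mathcal C$ works.

**(i)** Let $x$ be uniform on the $2n$ signed coordinate vectors of length $\sqrt n$. Let $y=1$, $\Sigma=I$ and $m=n$. Use the linear model with $\ell(\hat y,y)=-\hat y$, $\lambda=1$ and $\bar\ell(\hat y,y)=\cos(2\pi\hat y)$.

Then $\hat\theta=\frac1n\sum_ix_i$. The predictions on the atoms of $P$ are $\pm S_l$, where $S_l=\sqrt n\,\hat\theta_l$ is an integer. So $\mathcal G(P,P)=1$. For $l\ne l'$, direct computation gives
$$\mathbb ES_l=\mathbb ES_lS_{l'}=0,\qquad \mathbb ES_l^2=1,\qquad \mathbb ES_l^4\le4,\qquad \mathbb ES_l^2S_{l'}^2\le1.$$
In a cell with $M$ atoms, $\hat\theta^T\Sigma_c\hat\theta$ is the empirical variance of the corresponding values $\pm S_l$. It is therefore within $O(M^{-1/2})$ of $1$ in $L^1$. Summing over cells,
$$\mathcal G(P,Q)\le\sum_c\rho_c\exp(-2\pi^2\hat\theta^T\Sigma_c\hat\theta)=e^{-2\pi^2}+O_{L^1}\big(\sqrt{\mathcal C/n}\big).$$
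For large $n$ this contradicts Theorem 3(ii).

**(ii)** Let $x$ be uniform on $\{\pm1\}^r$, padded with zeros to dimension $n=m=k$. Let $\Sigma$ project onto the first $r$ coordinates. For a labelling $g:\{\pm1\}^r\to\{\pm1\}$, let $P_g$ be the law of $(x,g(x))$. Take $T=0$, $\sigma=\sin+\cos$, ridge regression with $\lambda=1/m$, and $\bar\ell=\frac12(\hat y-y)^2$.

Fix $r$ and let $m\to\infty$. The kernel $\frac1k\sigma(Fx)^T\sigma(Fx')$ converges in probability to $\exp(-|x-x'|^2/(2r))$, which is nonsingular on the cube. The sample frequencies converge to the uniform law, and $\lambda\to0$. Hence $\mathcal G(P_g,P_g)\to0$ in probability for every $g$. For large $m$, the theorem would then give mixtures $Q_g$ with $\mathcal G(Q_g,P_g)<1/8$ with probability at least $0.95$.

A mixture is determined by the size of each cell and the sums of $y$, $x_l$ and $x_lx_{l'}$ over it. These are integers of magnitude at most $2^r$, so there are only $2^{O(\mathcal Cr^3)}$ possible mixtures. By the Gilbert–Varshamov bound, there are $2^{\Omega(2^r)}$ labellings that pairwise disagree on at least a quarter of the cube. For $r$ large in terms of $\mathcal C$, two of them, $g$ and $g'$, have the same mixture.

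With probability at least $0.9$, the predictor trained on that mixture is at $L^2$ distance less than $1/2$ from both $g$ and $g'$. This contradicts $\|g-g'\|_2\ge1$. ∎
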